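# Gradient Flow with Few Parameters: Learnability, Dimension, and Nonlinear Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

Models with very few parameters can represent rich classes of targets, but little is known about what such models can be trained to do. Yarotsky (2024) showed that gradient flow on two parameters can learn certain Cantor sets of targets in finite dimension, and that $W$ parameters cannot learn every target on a $W$-sphere. In this work, we determine the power of gradient flow on arbitrary compact classes in a Hilbert space. The best worst-case error attainable with $W$ parameters lies between the nonlinear widths $\delta_W$ and $\delta_{W-1}$ of DeVore, Howard and Micchelli. Thus gradient flow can match any continuous rule for selecting parameters at the price of one extra parameter, and this price is unavoidable in general. Moreover, some finite-parameter model learns every target in a compact class if and only if the class has finite topological dimension $n$. In that case $2n+2$ parameters suffice, and this number is optimal for every $n$.

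## 1. Introduction

Most modern models are trained by following the gradient of a loss. The best understood guarantees for this procedure rely on overparameterization, as in the kernel regime (Jacot et al., 2018) and the mean-field regime (Chizat and Bach, 2018). With few parameters, training can stop at a spurious local minimum even when the target is exactly representable (Safran and Shamir, 2018).

Representation alone requires far fewer parameters. A space-filling curve describes a whole cube by one number, and networks of fixed size with a suitable activation are universal (Maiorov and Pinkus, 1999). In such constructions the parameters depend discontinuously on the target. The nonlinear widths of DeVore et al. (1989) exclude this by requiring a continuous parameter selection. They have become a standard benchmark for neural approximation (Yarotsky, 2018; DeVore et al., 2021).

However, gradient flow is much more restricted than a general continuous rule. At each moment it sees only a few linear measurements of the target. It has no memory apart from the parameters, and its loss can never increase.

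Yarotsky (2024) began the study of what arbitrary smooth models can learn under these restrictions. For any prior on a finite-dimensional target space, he constructed a two-parameter model that learns a Cantor set of nearly full measure. He also proved that $W$ parameters cannot learn all targets on a topological $W$-sphere. These results leave the general problem open. Which classes can be learned in their entirety, and with how many parameters? When exact learning is impossible, how small can the error be?

In this work, we answer these questions for compact classes. Up to one parameter, the attainable error is the nonlinear width. Exact learnability is governed by topological dimension, regardless of smoothness, metric entropy or ambient dimension.

Our construction uses one parameter as a clock and proceeds in stages, as in Yarotsky (2024). Clocks also appear in the simulation of learning algorithms by gradient descent (Abbe et al., 2021), where the number of parameters grows with the computation. To compute within a fixed number of parameters, we combine two further ideas. One is ensemble control, in which a single signal steers a continuum of systems (Agrachev et al., 2016). The other is the pinning of gradient flows by finely oscillating energies (Abeyaratne et al., 1996).

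Section 2 collects definitions and earlier results, and Section 3 states our theorems. Section 4 gives three examples. Section 5 derives the theorems from several lemmas, and Section 6 is a discussion. The remaining proofs are in the Appendix.

## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space of targets, such as $L^2$ of an input distribution, and $K\subset\mathcal H$ is nonempty and compact.

### 2.1 Gradient Flow

A *model* with $W$ parameters is a map $\Phi:\mathbb R^W\to\mathcal H$ with a locally Lipschitz derivative. For a target $f$, it is trained by

$$\dot w_f=-\nabla L_f(w_f),\qquad w_f(0)=0,\qquad L_f(w)=\tfrac12\|f-\Phi(w)\|^2 .$$

The loss is nonincreasing, and $\|w_f(t)\|^2\le tL_f(0)$ by the Cauchy–Schwarz inequality. Hence the solution exists for all $t\ge0$ and is continuous in $(f,t)$. We write

$$\operatorname{err}_\Phi(f)=\lim_{t\to\infty}\|f-\Phi(w_f(t))\|,$$

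and say that $\Phi$ *learns* $f$ if this limit is zero.

**Definition 2.1.** The *gradient flow width* of $K$ is $g_W(K)=\inf_\Phi\sup_{f\in K}\operatorname{err}_\Phi(f)$, where $\Phi$ ranges over models with $W$ parameters. The *parameter count* $P(K)$ is the least $W$ for which a single model learns every $f\in K$, or $\infty$ if there is none.

**Lemma 2.2.** If $\varphi$ is continuous and $\operatorname{err}_\Phi<\varphi$ on $K$, then there is $T$ such that $\|f-\Phi(w_f(t))\|<\varphi(f)$ for all $f\in K$ and $t\ge T$.

Indeed, the sets on which the inequality holds at time $t$ are open, increase with $t$, and cover $K$.

### 2.2 Nonlinear Widths

**Definition 2.3** (DeVore et al., 1989)**.** The *nonlinear width* of $K$ is

$$\delta_k(K)=\inf_{a,M}\ \sup_{f\in K}\|f-M(a(f))\|,$$

where $a:K\to\mathbb R^k$ and $M:\mathbb R^k\to\mathcal H$ are continuous.

If $a$ is injective, then $a^{-1}$ extends continuously to $\mathbb R^k$ (Dugundji, 1951), and so $\delta_k(K)=0$.

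### 2.3 Topological Dimension

The dimension $\dim K$ is the least $n$ such that $K$ has arbitrarily fine open covers in which no point lies in more than $n+1$ sets. We use four classical facts (Hurewicz and Wallman, 1941).

- **(D1)** If $\dim K=n$, then $K$ is homeomorphic to a subset of $\mathbb R^{2n+1}$.
- **(D2)** If for every $\epsilon>0$ there is a continuous map $K\to\mathbb R^W$ whose fibers have diameter at most $\epsilon$, then $\dim K\le W$.
- **(D3)** $\dim K$ is at most the Hausdorff dimension of $K$.
- **(D4)** Taking the product with a Cantor set does not change the dimension.

### 2.4 Existing Work

The two results closest to ours are the following.

**Lemma 2.4** (Yarotsky, 2024)**.** Let $\dim\mathcal H<\infty$. For every Borel probability measure on $\mathcal H$ and every $\epsilon>0$, some smooth two-parameter model learns a set of targets of measure greater than $1-\epsilon$.

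**Lemma 2.5** (Yarotsky, 2024)**.** If $K$ is homeomorphic to the sphere $S^W$, then $P(K)>W$.

Three limitations remain. First, the construction behind Lemma 2.4 discards targets near the boundaries of a hierarchy of boxes, so it gives no guarantee for a whole connected class. Second, it requires a finite-dimensional target space. Third, Lemma 2.5 comes with no general converse. Our results address all three points.

## 3. Main Theory

We first show that gradient flow can compete with any continuous parameter selection, target by target.

**Theorem 3.1** (Approximation Power of Gradient Flow)**.** Let $k\ge1$, let $a:K\to\mathbb R^k$ and $M:\mathbb R^k\to\mathcal H$ be continuous, and let $\epsilon>0$. There is a $C^\infty$ model $\Phi$ with $k+1$ parameters such that

$$\operatorname{err}_\Phi(f)\le\|f-M(a(f))\|+\epsilon\qquad\text{for all }f\in K. \tag{1}$$

Moreover, for every $W\ge2$,

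$$\delta_W(K)\le g_W(K)\le\delta_{W-1}(K).$$

The lower bound uses the continuity argument behind Lemma 2.5. The new part is the upper bound, which turns every upper estimate of a nonlinear width into a training guarantee.

The model in Theorem 3.1 depends on $\epsilon$. The next theorem gives a single model whose error tends to zero.

**Theorem 3.2** (Exact Learning by Gradient Flow)**.** If $K$ is homeomorphic to a subset of $\mathbb R^k$, with $k\geq 1$, then a $C^\infty$ model with $k+1$ parameters learns every $f\in K$. For every compact $K$,

$$\dim K\le P(K)\le2\dim K+2 .$$

In particular, $P(K)$ is finite if and only if $\dim K$ is finite.

No regularity of the homeomorphism is assumed. For instance, two parameters learn every point of any arc, even one that fills a positive volume of $\mathbb R^d$.

The lower bounds in both theorems are attained by cubes with linear models. The upper bounds cannot be improved either.

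**Theorem 3.3** (Optimality of the Parameter Counts)**.**

1. For every $n\ge0$, there is a compact subset $K$ of a Euclidean space with $\dim K=n$ and $P(K)=2n+2$.
2. For every $k\ge1$, there is a compact $K\subset\mathbb R^{k+2}$, homeomorphic to a subset of $\mathbb R^k$, with $g_k(K)\ge1/4$. Thus $\delta_k(K)=0$ and $P(K)=k+1$.

Finally, Theorem 3.1 extends to polynomial models and discrete time.

**Corollary 3.4.** In Theorem 3.1, $\Phi$ can be chosen polynomial. For this model there is $T$ such that, for every sufficiently small step size $\lambda$, gradient descent from $0$ achieves the bound (1) for all $f\in K$ after $\lceil T/\lambda\rceil$ steps.

## 4. Examples

### 4.1 Example 1: Teacher Networks

Let $K=\{f_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^p$ is compact and $\theta\mapsto f_\theta$ is Lipschitz. This covers every ReLU architecture with $p$ bounded weights and bounded inputs. By (D3), $\dim K\le p$. Hence one student model with $2p+2$ parameters learns every teacher from the same initialization. If the parameterization is injective, $p+1$ parameters suffice.

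### 4.2 Example 2: Besov Balls

Let $K\subset L^2([0,1]^d)$ be the unit ball of $B^s_{p,q}$, with $1\le p<2$ and $s/d>1/p-1/2$. Then $\delta_W(K)\asymp W^{-s/d}$ (DeVore et al., 1989, 1993), so $g_W(K)\asymp W^{-s/d}$. Linear models achieve only the order $W^{-s/d+1/p-1/2}$ on this class.

### 4.3 Example 3: Random Targets

Lemma 2.4 holds for every Borel probability measure $\nu$ on a separable $\mathcal H$. Take an orthonormal basis $(u_j)$, and for each $j$ a countable dense set $D_j\subset\mathbb R$ containing no atom of $\langle f,u_j\rangle$. By inner regularity, some compact $K$ with $\nu(K)>1-\epsilon$ avoids all hyperplanes $\langle f,u_j\rangle=t$ with $t\in D_j$.

The indicators $\chi_1,\chi_2,\dots$ of the corresponding half-spaces are continuous on $K$ and separate its points. Thus $\sum_m3^{-m}\chi_m$ embeds $K$ in $\mathbb R$, and Theorem 3.2 applies.

## 5. Outline of the Proof

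This section proves the three theorems, given Lemmas 5.1–5.3, whose proofs are in the Appendix. If $\dim\mathcal H\le1$, a linear model learns everything. We therefore fix orthonormal vectors $e_1,e_2\in\mathcal H$. We write $|\cdot|$ for the maximum norm on $\mathbb R^k$.

### 5.1 Programs

A *code* is a continuous map $b:K\to\mathbb R^k$, and distances between codes are uniform distances. A *decoder* is a smooth map $\mathbb R^k\to\mathcal H$.

A *program* on $[s_0,s_1]$ from a decoder $N_0$ to a decoder $N_1$ is a pair of smooth maps

$$N:[s_0,s_1]\times\mathbb R^k\to\mathcal H,\qquad \mu:[s_0,s_1]\to(0,\infty),$$

such that $N(s,\cdot)=N_j$ and $\mu(s)=1$ for $s$ near $s_j$, $j=0,1$. It defines a model with parameters $(u,v)\in\mathbb R\times\mathbb R^k$ by

$$\Phi(u(s),v)=N(s,v)+se_1,\qquad u(s)=\int_{s_0}^s\sqrt{\mu}.$$

Beyond the endpoints we keep $N$ independent of $s$ and $\mu=1$. Programs with matching endpoints and decoders concatenate smoothly.

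Let $y=f-N(s,v)-se_1$ be the residual. Gradient flow reads $\dot s=\mu^{-1}\langle e_1+\partial_sN,y\rangle$ and $\dot v_j=\langle\partial_jN,y\rangle$, where $\partial_j=\partial/\partial v_j$. While $\dot s>0$, we therefore have

$$\frac{dv_j}{ds}=\mu(s)\,\frac{\langle\partial_jN,y\rangle}{\langle e_1+\partial_sN,y\rangle}. \tag{2}$$

The program *carries* $b$ to $\tilde b$ if, for each $f\in K$, the solution of (2) from $v(s_0)=b(f)$ exists on $[s_0,s_1]$, has a positive denominator, and ends at $\tilde b(f)$. In that case $\tilde b$ is continuous, and gradient flow traverses this curve in finite time.

The first two lemmas change the output while leaving the code almost fixed.

**Lemma 5.1** (Freezing)**.** Let $N$ be as in a program, let $b$ be a code, and let $\sigma:K\to[s_0,s_1]$ be continuous. Suppose the denominator in (2) is positive at $v=b(f)$ for all $f\in K$ and $s\in[s_0,\sigma(f)]$. For every $\eta>0$, one can choose $\mu$ so that each solution from $b(f)$ exists up to $\sigma(f)$, has a positive denominator, and stays within $\eta$ of $b(f)$.

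**Lemma 5.2** (Changing the decoder)**.** Let $\rho>0$, and suppose $\|f-N_j(b(f))\|\le\rho$ for $j=0,1$ and all $f\in K$. Let $s_1=s_0+9\rho\le-4\rho$. For every $\eta>0$, some program on $[s_0,s_1]$ from $N_0$ to $N_1$ carries $b$ to a code within $\eta$ of $b$.

The main lemma changes the code inside slabs on which the decoder ignores one coordinate.

**Lemma 5.3** (Changing the code)**.** Fix a coordinate $i$, numbers $\tau,\rho>0$, and points $t_0<\dots<t_m$ with spacing at least $6\tau$. Put

$$I_l=[t_{l-1}+\tau,\ t_l-\tau],\qquad J_l=[t_{l-1}+3\tau,\ t_l-3\tau].$$

Let $N_0$ be a decoder with $\partial_iN_0(v)=0$ whenever $v_i\in\bigcup_lI_l$. Let $b,b'$ be codes that agree outside coordinate $i$. Suppose that for every $f\in K$:

1. $b_i(f)\in[t_0+\tau,t_m-\tau]$;
2. $b_i(f)$ and $b_i'(f)$ are equal or lie in the same $J_l$;
3. $\|f-N_0(v)\|\le\rho$ whenever $|v-b(f)|\le2\tau$;
4. $\langle f-N_0(b(f)),e_2\rangle>0$.

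Then, for any $s_0<s_1\le-2\rho$, some program on $[s_0,s_1]$ from $N_0$ to $N_0$, with $\int\sqrt\mu\ge1$, carries $b$ to a code within $4\tau$ of $b'$.

Set $R=1+\max_K\|f\|$, and let $N_*\equiv-Re_2$ be a constant decoder.

**Lemma 5.4** (Encoding)**.** For any code $a$, any $\eta>0$ and any $s_0<s_1\le-4R$, some program on $[s_0,s_1]$ from $N_*$ to $N_*$ carries the zero code to a code within $\eta$ of $a$.

*Proof.* The decoder $N_*$ satisfies conditions 3 and 4 with $\rho=2R$. Apply Lemma 5.3 on $k$ consecutive intervals, with $m=1$, a sufficiently large $J_1$, and $\tau=\eta/(4k)$. At step $i$, obtain $b'$ from the current code by replacing its $i$th coordinate with $a_i$. ∎

### 5.2 Proof of Theorem 3.1

We may assume $\epsilon\le1$ and, after mollification, that $M$ is smooth. Choose $\eta>0$ and $\rho\ge2R$ such that

$$\|M(v)-M(a(f))\|\le\epsilon,\qquad\|f-M(v)\|\le\rho\qquad\text{whenever }|v-a(f)|\le3\eta .$$

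First, apply Lemma 5.4 on $[-14\rho,-13\rho]$. Second, apply Lemma 5.2 on $[-13\rho,-4\rho]$ to pass from $N_*$ to $M$. The resulting code $b$ is within $2\eta$ of $a$.

Third, take $N(s,\cdot)=M$ on $[-4\rho,\rho]$, and put

$$\sigma(f)=\langle f-M(b(f)),e_1\rangle-\epsilon .$$

At $v=b(f)$, the denominator in (2) is at least $\epsilon$ for $s\le\sigma(f)$. By Lemma 5.1, gradient flow reaches $s=\sigma(f)$ at a point $v$ within $\eta$ of $b(f)$. Its error there is at most

$$\|f-M(b(f))-\sigma(f)e_1\|+2\epsilon\le\|f-M(b(f))\|+3\epsilon\le\|f-M(a(f))\|+4\epsilon .$$

The error cannot increase afterwards. Rescaling $\epsilon$ proves (1), and hence $g_W\le\delta_{W-1}$.

For the lower bound, suppose a model with $W$ parameters has $\operatorname{err}_\Phi<c$ on $K$. Take $T$ from Lemma 2.2. The pair $a(f)=w_f(T)$, $M=\Phi$ shows that $\delta_W(K)\le c$. ∎

### 5.3 Proof of Theorem 3.2

Let $a:K\to\mathbb R^k$ be continuous and injective. Extend $a^{-1}$ to a continuous $M:\mathbb R^k\to\mathcal H$ with compact support. Put

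$$\epsilon_n=2^{-n}R,\qquad\rho_n=6\epsilon_n,\qquad S_n=-40k\rho_n .$$

Choose a decreasing sequence $\eta_n>0$ such that $\|M(v)-M(v')\|\le\epsilon_n$ whenever $|v-v'|\le20\eta_n$.

We construct programs so that, at $s=S_n$, the current code $b$ and decoder $N$ satisfy

$$|b(f)-a(f)|\le\eta_n,\qquad\|f-N(b(f))\|\le\rho_n\qquad(f\in K). \tag{3}$$

For $n=0$, use Lemma 5.4 on $[S_0-1,S_0]$.

Assume (3), and set $\tau=\eta_{n+1}/(10k)$. Divide $[S_n,S_{n+1}]$ into $2k$ rounds of length $10\rho_n$. There is one round for each coordinate $i$ and each of the two grids

$$\Gamma=16\eta_n\mathbb Z,\qquad\Gamma=8\eta_n+16\eta_n\mathbb Z .$$

Each round will increase every error $|b_j(f)-a_j(f)|$ by at most $5\tau$. Consequently, the code remains within $2\eta_n$ of $a$ at the start and end of each step below.

**Step 1: Flatten the decoder.** Let $M_n$ be a mollification of $M$ by a nonnegative kernel supported in $|v|\le\eta_n$. Choose a smooth $\phi:\mathbb R\to\mathbb R$ that satisfies $|\phi(t)-t|\le16\eta_n$ and is constant on $[t+\tau,t+16\eta_n-\tau]$ for each $t\in\Gamma$. Define

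$$\widetilde N(v)=M_n(v_1,\dots,\phi(v_i),\dots,v_k)-2\epsilon_ne_2 .$$

If $|v-a(f)|\le3\eta_n$, the first term averages values of $M$ at points within $20\eta_n$ of $a(f)$. It is therefore within $\epsilon_n$ of $f$, and

$$\|f-\widetilde N(v)\|\le3\epsilon_n,\qquad\langle f-\widetilde N(v),e_2\rangle\ge\epsilon_n. \tag{4}$$

On the first $9\rho_n$ of the round, use Lemma 5.2 to pass to $\widetilde N$, moving the code by at most $\tau$.

**Step 2: Correct one coordinate.** Choose a continuous $\theta:K\to[0,1]$ that equals $0$ when $\operatorname{dist}(a_i(f),\Gamma)\le3\eta_n$ and equals $1$ when this distance is at least $4\eta_n$. For the current code $b$, set

$$b_i'=b_i+\theta\,(a_i-b_i),$$

and keep the other coordinates.

If $\theta(f)>0$, then $b_i(f)$ and $b_i'(f)$ lie in the same cell of $\Gamma$, at distance at least $\eta_n\ge3\tau$ from its ends. Together with (4), this verifies the hypotheses of Lemma 5.3, with $\rho=\rho_n$ and sufficiently many consecutive points of $\Gamma$. Use that lemma on the rest of the round to reach a code within $4\tau$ of $b'$. Passing from $b$ to $b'$ increases no coordinate error, so the bound of $5\tau$ per round holds.

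**Conclusion.** Every real number is at distance at least $4\eta_n$ from one of the two grids. Thus, for each $f$ and $i$, some round has $b_i'(f)=a_i(f)$. After all rounds, every coordinate error is at most $10k\tau=\eta_{n+1}$. Since $3\epsilon_n=\rho_{n+1}$, (4) gives (3) for $n+1$.

Each stage has $u$-length at least one, so the infinite concatenation defines a smooth model on all of $\mathbb R^{k+1}$. Every trajectory with target in $K$ reaches $s=S_n$ in finite time. Its error there is at most $\rho_n+|S_n|$, which tends to zero.

The bound $P(K)\le2\dim K+2$ now follows from (D1). Conversely, suppose $W$ parameters learn $K$. By Lemma 2.2, the fibers of $f\mapsto w_f(T)$ have arbitrarily small diameter for large $T$. Hence $\dim K\le W$ by (D2). ∎

### 5.4 Proof of Theorem 3.3

#### 5.4.1 Part 1: $2n+2$ parameters can be necessary

We adapt the van Kampen–Flores argument (see Matoušek, 2003). Let $Y\subset\mathbb R^3$ be the union of the three nonnegative coordinate axes, and let $X$ be the set of unit vectors in $Y^{n+1}$. This is a finite union of spherical $n$-simplices. Let $C\subset\mathbb R^{2n+2}$ be a Cantor set of positive Lebesgue measure. By (D4), $K=X\times C$ has dimension $n$.

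Suppose a model with $W\le2n+1$ parameters learns $K$. The projection of $\Phi(\mathbb R^W)$ to $\mathbb R^{2n+2}$ has measure zero, because $\Phi$ is locally Lipschitz. Hence some slice $K_c=X\times\{c\}$ is disjoint from $\Phi(\mathbb R^W)$. Write $w_p$ for the trajectory with target $(p,c)$. Define a continuous map $G:Y^{n+1}\to\mathbb R^W$ by

$$G(tp)=w_p(t),\qquad p\in X,\ t\ge0.$$

Let $V\subset\mathbb R^3$ be the plane of vectors with coordinate sum zero. For $\xi\in V^{n+1}$, subtract from each block the median of its three entries and take positive parts. This defines a continuous map $\pi:V^{n+1}\to Y^{n+1}$ with

$$\pi(\xi)\perp\pi(-\xi),\qquad\|\pi(\xi)\|^2+\|\pi(-\xi)\|^2\ge\|\xi\|^2 .$$

Since $\dim V^{n+1}=2n+2>W$, the Borsuk–Ulam theorem gives, for each $r>0$, a point with $\|\xi\|=r$ and $G(\pi(\xi))=G(\pi(-\xi))$. Thus there are $p,p'\in X$ and times $t\ge t'\ge0$ such that

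$$w_p(t)=w_{p'}(t'),\qquad t\ge r/\sqrt2,\qquad p\perp p'\ \text{ if }t'>0 .$$

By Lemma 2.2, all errors are below $1/\sqrt2$ after some time $T>0$. If $t'\ge T$, one output would be at distance less than $1/\sqrt2$ from two targets that are $\sqrt2$ apart. Therefore $t'<T$.

It follows that $\Phi(w_p(t))$ belongs to the compact set $\{\Phi(w_q(t'')):q\in X,\ t''\le T\}$. This set does not depend on $r$ and has positive distance from $K_c$. For large $r$, this contradicts Lemma 2.2. Hence $P(K)\ge2n+2$, and Theorem 3.2 gives equality. ∎

#### 5.4.2 Part 2: the extra parameter can be necessary

Let $B_r\subset\mathbb R^k$ be the closed Euclidean ball of radius $r$. Let $K$ be the image of $B_1\times\{-1,1\}$ under

$$\iota(x,\sigma)=\bigl(x,\ \sigma,\ 8\|x\|(1-\|x\|)\bigr).$$

It is homeomorphic to two disjoint balls in $\mathbb R^k$. Suppose $g_k(K)<1/4$. By Lemma 2.2, some model with $k$ parameters has all errors below $1/4$ at some time $T$.

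Put $b_\sigma(x)=w_{\iota(x,\sigma)}(T)$. The images of $b_1$ and $b_{-1}$ are disjoint, so we may fix $\sigma$ such that $b=b_\sigma$ omits $0$. Also, $b(x)\ne b(x')$ whenever $\|x-x'\|\ge1/2$.

For $r\in\{1/2,1\}$, the homotopy $b(x)-b(-\lambda x)$, $0\le\lambda\le1$, has no zero on $\partial B_r$ and ends at an odd map. Odd maps have odd Brouwer degree. Therefore

$$\deg(b,B_r,b(0))\ne0,\qquad\text{whereas}\qquad\deg(b,B_r,0)=0 .$$

The trajectory $w$ with target $\iota(0,\sigma)$ joins $0$ to $b(0)$. Hence $w(t_2)=b(x_2)$ for some $t_2$ and some $x_2$ with $\|x_2\|=1/2$. The path $\lambda\mapsto b(\lambda x_2)$, $0\le\lambda\le1$, avoids $b(\partial B_1)$, so $\deg(b,B_1,w(t_2))\ne0$. Thus $w(t_1)=b(x_1)$ for some $t_1<t_2$ and some $x_1$ with $\|x_1\|=1$.

The error at $t_1$ is less than $1+1/4$, while the error at $t_2$ exceeds $2-1/4$. This contradicts the monotonicity of the loss. ∎

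## 6. Discussion

We have shown that, when the model may be designed for the class, gradient flow is as powerful as continuous parameter selection up to one parameter. Finite topological dimension characterizes the compact classes that it can learn exactly, with the sharp bound of $2n+2$ parameters.

Several directions remain. First, our models are specially constructed, and the theorems give no guarantee for standard architectures. Second, we do not bound the training time or the derivatives of the model. Imposing such bounds may lead to a counterpart of the stable widths of Cohen et al. (2022). Third, we use the population loss, and the cost of finite samples remains to be quantified. Finally, our bounds on $P(K)$ are optimal in terms of dimension, but they do not determine its value for every individual class.

## Appendix A. Additional Proof Details

### A.1 Proofs of Lemmas 5.1 and 5.2

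*Lemma 5.1.* For sufficiently small $\eta'\le\eta$, the denominator in (2) is positive on the compact set

$$\{(s,v,f):f\in K,\ s_0\le s\le\sigma(f),\ |v-b(f)|\le\eta'\}.$$

On this set, $|dv/ds|\le C\mu(s)$, with $C>0$ independent of $\mu$. Choose $\mu$ equal to one near the endpoints and with $\int\mu<\eta'/C$. Then no solution leaves the set before $\sigma(f)$. ∎

*Lemma 5.2.* Take $N=N_0+\theta(s)(N_1-N_0)$, where $\theta$ is smooth, equals $0$ near $s_0$ and $1$ near $s_1$, and satisfies $0\le\theta'\le1/(8\rho)$. At $v=b(f)$, we have $\|\partial_sN\|\le1/4$ and $y=|s|e_1+x$ with $\|x\|\le\rho\le|s|/4$. The denominator is therefore at least

$$|s|\left(1-\tfrac14-\tfrac14-\tfrac1{16}\right)>0 .$$

Apply Lemma 5.1 with $\sigma\equiv s_1$. ∎

### A.2 A Steering Lemma

Equation (2) depends on the residual only through its direction. The next lemma shows that this direction, observed from a moving point, suffices to produce any continuous displacement.

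**Lemma A.1.** Let $Q$ be a compact metric space. Let $x:Q\to\mathcal H$ and $\bar b:Q\to\mathbb R^{k-1}$ be continuous, with $(x,\bar b)$ injective, $\langle x,e_1\rangle>s_1$ and $\langle x,e_2\rangle>0$. For $s\in[s_0,s_1]$, put

$$z(s,f)=\frac{x(f)-se_1}{\langle x(f),e_1\rangle-s}.$$

Given a continuous $p:Q\to\mathbb R$ and $A,\tau>0$, there are smooth maps $h:\mathbb R\to\mathcal H$ and $c:\mathbb R\times\mathbb R^{k-1}\to\mathbb R$, vanishing for $s$ outside a compact subset of $(s_0,s_1)$, with the following property. For all $f\in Q$, every solution of

$$\xi'=\langle h(s),z(s,f)\rangle\,\xi+c(s,\bar b(f))$$

with $|\xi(s_0)|\le A$ satisfies

$$|\xi(s_1)-\xi(s_0)-p(f)|\le\tau,\qquad\sup_s|\xi(s)|\le\max\{|\xi(s_0)|,|\xi(s_1)|,\tau\}.$$

*Proof.* Fix $s_*\in(s_0,s_1)$. Let $\mathcal A$ be the linear space of functions

$$\psi(f)=\langle h_0,z(s_*,f)\rangle+\langle h_1,\partial_sz(s_*,f)\rangle,\qquad h_0,h_1\in\mathcal H .$$

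Put $q=\langle x,e_1\rangle-s_*$ and $x^\perp=x-\langle x,e_1\rangle e_1$. At $s_*$ we have

$$z=e_1+x^\perp/q,\qquad\partial_sz=x^\perp/q^2 .$$

These vectors determine $q=\langle z,e_2\rangle/\langle\partial_sz,e_2\rangle$, and hence $x=qz+s_*e_1$. Consequently, the finite sums

$$\sum_{j=1}^Jc_j(\bar b(f))\exp\psi_j(f),\qquad c_j\text{ polynomial},\ \psi_j\in\mathcal A,$$

form an algebra that contains the constants and separates the points of $Q$. By the Stone–Weierstrass theorem, one such sum is within $\tau/2$ of $p$. Its $j$th term is added to $\xi$ by the three successive operations

$$\xi\mapsto\exp(-\psi_j)\,\xi,\qquad\xi\mapsto\xi+c_j,\qquad\xi\mapsto\exp(\psi_j)\,\xi .$$

We perform the $3J$ operations on consecutive disjoint subintervals of $(s_*,s_*+\delta)$, where $s_*+\delta<s_1$. On each, take a smooth, compactly supported $\chi\ge0$ with integral one. A translation is realized exactly by $h=0$ and $c=\chi c_j$. For a dilation, take $c=0$ and $h=\pm(\chi h_0-\chi'h_1)$, where $h_0,h_1$ represent $\psi_j$. Integration by parts gives

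$$\int\langle h,z\rangle\,ds=\pm\int\chi\,\bigl(\langle h_0,z\rangle+\langle h_1,\partial_sz\rangle\bigr)\,ds.$$

This tends to $\pm\psi_j$ uniformly on $Q$ as $\delta\to0$. Since $J$ is fixed, a small $\delta$ gives the first inequality.

For these controls, all solutions under consideration are bounded by some $A'$. Choose $\lambda\in(0,1)$ with $\lambda A'\le\tau$. Since $\langle e_1,z\rangle=1$, controls parallel to $e_1$ give dilations that do not depend on $f$. Add a monotone contraction by $\lambda$ before $s_*$, replace $c$ by $\lambda c$, and add a monotone expansion by $1/\lambda$ after $s_*+\delta$. The endpoint map is unchanged, and the second inequality holds. ∎

### A.3 Proof of Lemma 5.3

Write $v=(v_i,\bar v)$ and $b=(b_i,\bar b)$. Put $x(f)=f-N_0(b(f))$ and $p=b_i'-b_i$, and define $z$ as in Lemma A.1. The proof has three steps.

**Step 1: An ideal scalar equation.** Let $\bar t_l$ be the midpoint of $I_l$, and let $K_l=\{f\in K:b_i(f)\in I_l\}$. On this compact set,

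$$f=x(f)+N_0(\bar t_l,\bar b(f)),$$

so $(x,\bar b)$ is injective. Conditions 3 and 4 and the bound $s_1\le-2\rho$ give the other hypotheses of Lemma A.1. Apply it on $K_l$, with $A$ the length of $I_l$, to obtain controls $h_l,c_l$. For empty $K_l$, take zero controls.

Let $\chi_l$ be smooth, supported in $I_l$, and equal to one on $[t_{l-1}+2\tau,t_l-2\tau]$. Define

$$H(s,v)=\sum_l\chi_l(v_i)\bigl[(v_i-\bar t_l)h_l(s)+c_l(s,\bar v)e_1\bigr].$$

For $f\in K_l$, consider

$$\xi'=\langle H(s,\xi,\bar b(f)),z(s,f)\rangle. \tag{5}$$

Its endpoint map $T_f$ is an increasing homeomorphism of $I_l$.

Suppose $\xi_0$ and $\xi_0+p(f)$ both lie in $J_l$. By Lemma A.1, applied to $\xi-\bar t_l$, the solution of the linear equation from $\xi_0$ stays where $\chi_l=1$. It therefore solves (5), and

$$|T_f(\xi_0)-\xi_0-p(f)|\le\tau. \tag{6}$$

If $b_i(f)\in J_l$, condition 2 lets us apply (6) with $\xi_0=b_i(f)$.

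If $b_i(f)\in I_l\setminus J_l$, then $p(f)=0$. Suppose $b_i(f)$ lies to the left of $J_l$, the other case being symmetric. Monotonicity and (6) give

$$t_{l-1}+\tau\le T_f(b_i(f))\le T_f(t_{l-1}+3\tau)\le t_{l-1}+4\tau .$$

In all cases, $|T_f(b_i(f))-b_i'(f)|\le3\tau$.

**Step 2: Realization with the other coordinates held fixed.** Put

$$\Psi(s,v)=\int_{t_0}^{v_i}H(s,\xi,\bar v)\,d\xi,\qquad N^\kappa=N_0+\kappa\Psi .$$

Fix a nondegenerate compact subinterval of $(s_0,s_1)$ containing the $s$-support of $H$. Choose a smooth positive $\mu$ equal to $1/\kappa$ there and equal to one near the endpoints. With $\bar v$ held at $\bar b(f)$, the $i$th equation of (2) becomes

$$\xi'=\frac{\langle\mu\,\partial_iN_0+H,\ y\rangle}{\langle e_1+\kappa\partial_s\Psi,\ y\rangle},\qquad y=f-N_0-\kappa\Psi-se_1, \tag{7}$$

with $\xi(s_0)=b_i(f)$.

The numerator vanishes at the endpoints of every $I_l$. A solution therefore stays in its initial interval $I_l$, or in its initial gap of length $2\tau$ between two such intervals. In the first case $f-N_0=x(f)$, and in the second case condition 3 applies. Either way $\|f-N_0\|\le\rho$. Hence, for small $\kappa$, both $\langle e_1,y\rangle$ and the denominator are at least $\rho/2$, and the solution exists on $[s_0,s_1]$.

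A target in a gap has $b'(f)=b(f)$, so its final error is at most $2\tau$. For $f\in K_l$, we have $\partial_iN_0=0$, and the right side of (7) tends uniformly to that of (5) as $\kappa\to0$. By Grönwall's inequality, we may fix $\kappa$ so that every solution ends within $3.5\tau$ of $b_i'(f)$, and also $\int\sqrt\mu\ge1$.

**Step 3: Pinning the other coordinates.** For small $\alpha>0$, choose a smooth $\beta:[s_0,s_1]\to[0,1]$ that vanishes near the endpoints, equals one on $[s_0+\sqrt\alpha,s_1-\sqrt\alpha]$, and satisfies $|\beta'|\le2/\sqrt\alpha$. Our program consists of $\mu$ and

$$N(s,v)=N^\kappa(s,v)+\alpha\beta(s)\sum_{j\ne i}\sin(v_j/\alpha^2)\,e_1 .$$

The added term changes $N$ by $O(\alpha)$ and $\partial_sN$ by $O(\sqrt\alpha)$. It does not change $\partial_iN$.

Let $v_f^0(s)=(\xi(s),\bar b(f))$ be the curve from Step 2, which is continuous in $(s,f)$. Fix a small $\eta\in(0,\tau/2)$ and consider the compact tube

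$$\{(s,v,f):s\in[s_0,s_1],\ f\in K,\ |v-v_f^0(s)|\le\eta\}.$$

For small $\eta$ and $\alpha$, both $\langle e_1,y\rangle$ and the denominator in (2) are bounded above and below on this tube by positive constants independent of $\alpha$. While a solution of (2) stays in the tube, its coordinates $j\ne i$ satisfy

$$v_j'=G_j(s)+\Lambda(s)\cos(v_j/\alpha^2),\qquad|G_j|\le C,\qquad\Lambda\ge c_0\beta/\alpha .$$

The constants $C,c_0>0$ are independent of $\alpha$ and $f$.

Let $Z=\{t:\cos(t/\alpha^2)\le-1/2\}$. When $v_j\in Z$, we have $v_j'\le C$. For small $\alpha$, we even have $v_j'\le0$ if in addition $\beta=1$. Therefore

$$\int_{v_j(s_0)}^{v_j(s)}\mathbf 1_Z=\int_{s_0}^s\mathbf 1_Z(v_j)\,v_j'\le2C\sqrt\alpha .$$

The set $Z$ occupies one third of each period, so

$$v_j(s)-v_j(s_0)\le6C\sqrt\alpha+2\pi\alpha^2.$$

The set where the cosine is at least $1/2$ gives the same bound in the opposite direction. Thus $\bar v=\bar b(f)+O(\sqrt\alpha)$.

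It follows that $v_i$ solves (7) up to an additive error $O(\sqrt\alpha)$. Grönwall's inequality gives $|v-v_f^0|=O(\sqrt\alpha)$, uniformly in $f$. For small $\alpha$, the solution therefore never leaves the tube, and it ends within $4\tau$ of $b'(f)$. ∎

### A.4 Proof of Corollary 3.4

Apply Theorem 3.1 with $\epsilon/4$. By Lemma 2.2, at some common time $T$ all errors are below $\|f-M(a(f))\|+\epsilon/2$. The trajectories up to time $T$ form a compact subset of the interior of a cube.

On this cube, $\Phi$ and its first derivatives have compact images. Projection onto a suitable finite-dimensional subspace, followed by the Weierstrass theorem, therefore approximates $\Phi$ by polynomials in $C^1$. The gradient fields converge uniformly over the cube and $K$.

By Grönwall's inequality, a sufficiently close polynomial has errors below $\|f-M(a(f))\|+3\epsilon/4$ at time $T$, and hence at all later times. Gradient descent is Euler's method for this flow. It converges on bounded time intervals as $\lambda\to0$, uniformly in $f\in K$. ∎
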